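\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Wraw}{W_{\mathrm{raw}}}
\newcommand{\Wcap}{W_{\mathrm{cap}}}
\DeclareMathOperator{\rank}{rank}

\title{Selecting Best Paper Awards at Large ML/AI Conferences\\ via Staked Oral Slots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Authors' rankings of their own papers have been proposed as a remedy for noise in best paper selection. We study how much authors can help when arbitrary messages and mechanisms are allowed. There are $N$ papers with i.i.d.\ qualities, review scores have a monotone likelihood ratio, utilities are additive, and each paper shares an author with fewer than $\Delta$ others. We require that no paper's authors gain by jointly misstating its quality. If only the award is at stake, no mechanism improves on picking the highest score by more than a factor $e\Delta$ in the probability that the winner reaches a given quality. We then introduce the Capped-Score Mechanism, in which authors stake an oral slot on their own review score. It has dominant strategies, and its only parameter is the score cutoff for orals. If authors agree on the value of an oral and the budget of orals is between $1$ and $N/\Delta$, it is within a factor $30\Delta$ of every mechanism with that budget, for every prior and every quality level. In the Gaussian model with $\Delta=N^{o(1)}$, score--quality correlation $\rho$, and authors who know their papers' quality, the winner's true rank is at least $N^{1-\rho^2-o(1)}$ when only the award is at stake. With $N^\kappa$ orals at stake, where $1-\rho^2<\kappa<1$, our mechanism makes the rank bounded in probability. If the values of an oral are instead private and bounded away from zero, a variant achieves rank $O(\sqrt{\log N})$, and this order cannot be improved in general.
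\end{abstract}

\section{Introduction}

Machine learning (ML) and artificial intelligence (AI) conferences choose a handful of best papers from tens of thousands of submissions. As the pool grows, the highest review score owes more and more to luck. In a model calibrated to the NeurIPS consistency experiments, Schaeffer \cite{schaeffer} estimates that a second review would confirm a best paper with probability $0.33\%$ at the size of NeurIPS 2026.

Authors know things about their papers that reviewers do not. The Isotonic Mechanism \cite{su21,su26,yan,wu} draws on this knowledge by asking each author to rank her submissions and projecting the review scores onto that ranking. Wen, Su, Collina, Deng and Su \cite{wen} adapt it to best paper awards. They prove that an author who may nominate one paper is truthful under any nondecreasing utility, and their simulations show gains over the \textbf{Benchmark}, which picks the highest raw score.

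This leaves open the question behind the proposal. Can authors' knowledge keep the award accurate as the conference grows, without further reviews? If rankings do not suffice, does anything else? We answer these questions for independent paper qualities. We allow every mechanism and message space, provided that a paper's authors cannot gain by jointly misstating its quality. The answer depends on what the authors have at stake.

\paragraph{A ceiling for all mechanisms:} Suppose that each paper shares an author with fewer than $\Delta$ others. Suppose also that the mechanism controls the award and $K$ oral slots, each worth a fraction $q$ of the award. Then the probability that the winner reaches a given quality is at most the expected number of such papers among roughly the $\Delta(1+qK)$ highest-scoring ones (Theorem~\ref{thm:ceiling}). If only the award is at stake, as in \cite{wen}, this is at most $e\Delta$ times the probability for the Benchmark.

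\paragraph{One mechanism that is near-optimal for every prior:} We propose the Capped-Score Mechanism, which has dominant strategies on every coauthorship network. When authors share the same $q$, the winner's expected true rank among the finalists is at most $1/q$, however noisy the reviews are (Theorem~\ref{thm:truth}). If moreover $1<K<N/\Delta$, no mechanism with the same budget reaches any quality level with more than $30\Delta$ times its probability (Theorem~\ref{thm:opt}). The competitor may know the prior, the noise and $q$. Our mechanism uses only a score cutoff.

\paragraph{Sharp rates in large conferences:} In the Gaussian model with $\Delta=N^{o(1)}$, we find the leading term of the best attainable quality for every budget $K=N^\kappa$, even when authors misjudge their own work (Theorem~\ref{thm:law}). When authors know the quality, the winner's rank undergoes the transition shown in Table~\ref{tab:rank} (Theorem~\ref{thm:rank}).

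\begin{table}[ht]
\caption{Best attainable true rank of the winner, in probability, in the Gaussian model. Authors know their papers' quality, $\Delta=N^{o(1)}$, and $\rho$ is the correlation between score and quality. Values of an oral are bounded away from zero. The last entry has a matching lower bound for single-author, single-paper teams with continuously distributed values, as specified in Theorem~\ref{thm:rank}(d).}
\label{tab:rank}
\centering
\small
\begin{tabular}{lcc}
\toprule
At stake & Common value of an oral & Private values\\
\midrule
Award only & $N^{1-\rho^2+o(1)}$ & $N^{1-\rho^2+o(1)}$\\
Award and $N^\kappa$ orals, $\kappa<1-\rho^2$ & $N^{1-\psi(\kappa)^2+o(1)}$ & $N^{1-\psi(\kappa)^2+o(1)}$\\
Award and $N^\kappa$ orals, $1-\rho^2<\kappa<1$ & $O(1)$ & $O(\sqrt{\log N})$\\
\bottomrule
\end{tabular}\\[1ex]
Here $\psi(\kappa)=\rho\sqrt{1-\kappa}+\sqrt{(1-\rho^2)\kappa}$.
\end{table}

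\subsection{Best Paper Selection Procedure}\label{sec:procedure}

We use the word \emph{oral} for any honor below the award, such as a talk or a spotlight. The conference announces a score cutoff $c$ for orals and runs the following \textbf{Capped-Score Mechanism}.

\begin{enumerate}
\item Before seeing any reviews, the corresponding author of paper $i$ submits a \emph{bid} $b_i\ge c$.
\item Papers with review score $y_i>c$ are \emph{shortlisted}. Going through the shortlist in order of paper index, a paper becomes a \emph{finalist} unless it shares an author with an earlier finalist.
\item The adjusted score of a finalist is
\[
\hat R_i=\min\{b_i,\,y_i\}.
\]
The highest adjusted score wins, with ties broken by index. If the shortlist is empty, the highest review score wins.
\item A finalist \emph{challenges} if it would win were its adjusted score replaced by its bid. A challenger that loses forfeits its oral. Every other shortlisted paper that loses receives an oral.
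\end{enumerate}

Apart from ties, Step 4 says that a paper forfeits its oral when it loses after bidding more than the winning adjusted score. An author who bids $c$ never forfeits. Step 2 imposes a quota of one finalist per author.

\subsection{A Natural Interpretation of the Bid}

Let $P$ be the highest adjusted score among a finalist's rivals. The bid decides only whether the paper challenges $P$. Without a challenge, the paper keeps an oral worth $q$. With a challenge, it wins an award worth $1$ if its review score exceeds $P$, and it gets nothing otherwise. The author should therefore bid the score that her paper exceeds with probability $q$, given that it is shortlisted.

This quantile increases with the paper's quality, so the bid reveals cardinal information, even for an author with one submission. A mediocre paper that is lucky in review is held back by its own modest bid. As $q\to0$, the bids tend to infinity and the procedure picks the highest-scoring finalist.

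\section{Theoretical Results}\label{sec:theory}

We first set out the model and two lemmas on how a weaker paper can imitate a stronger one. We then prove three guarantees that hold at every conference size.

\subsection{Modeling Framework}

\paragraph{Authors.} There are $N\ge2$ papers on a fixed coauthorship network. Let $\mathcal N_i$ consist of paper $i$ and the papers that share an author with it, and let $\Delta=\max_i|\mathcal N_i|$. As in \cite{wen}, the authors of paper $i$ know its true quality $R_i\in\mathbb R$. Section~\ref{sec:gauss} relaxes this. The \emph{rank} of a paper is one plus the number of papers of strictly higher quality.

\paragraph{Reviewers.} Given the qualities, the scores $y_i$ are independent with densities $f(\cdot\mid R_i)$. We write $\E_r$ for expectation over $y\sim f(\cdot\mid r)$, and set
\[
g_h(r)=\P(y_i>h\mid R_i=r),\qquad T_r(h)=\frac{g_h(r)}{g_c(r)}\quad(h\ge c).
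\]

\paragraph{Utility.} Each paper receives the award, an oral, or neither. Author $a$ values these outcomes at $1$, $q_a\in(0,1)$ and $0$, and her utility $U_a$ is the sum over her papers. We consider two cases, for a constant $q\in(0,1)$.
\begin{enumerate}
\item \textbf{Common Case.} All authors have $q_a=q$. We put $\bar q=q$.
\item \textbf{Private Case.} Only author $a$ knows $q_a\in[q,1)$. The vector of values is independent of qualities and scores. We put $\bar q=1$.
\end{enumerate}

\paragraph{Mechanisms.} A mechanism collects arbitrary messages from the authors before they see the scores. From the messages and scores it chooses, possibly at random, one winner $W$ and a set of orals. A \emph{play} is a mechanism together with a strategy for each author. It has \emph{budget} $K$ if its expected number of orals is at most $K$. We write $\Wraw$ for the Benchmark's winner and define
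\[
D=\Delta(1+\bar qK).
\]

\paragraph{Model Assumptions.} We use one assumption on the reviews and, except in Theorem~\ref{thm:truth}, one on the qualities.

\begin{assumption}[Monotone reviews]\label{as:mlr}
Each $f(\cdot\mid r)$ is positive on $\mathbb R$, and $f(y\mid r')/f(y\mid r)$ is strictly increasing in $y$ whenever $r'>r$.
\end{assumption}

\begin{assumption}[Independent qualities]\label{as:iid}
The $R_i$ are i.i.d.\ from an arbitrary distribution $\mu$.
\end{assumption}

Additive Gaussian and logistic noise both satisfy Assumption~\ref{as:mlr}. Our incentive requirement is the following.

\begin{definition}
A play is \emph{team-proof} if each paper $i$ has a team objective $V_i$, a fixed convex combination of its authors' utilities, with this property: for all $r,r'$ in the support of $\mu$, the expectation of $V_i$ given $R_i=r$ does not increase when the authors of $i$ all act as if $R_i$ were $r'$.
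\end{definition}

The objective could be the corresponding author's utility or the team's average utility. If each paper has one author, who may have many papers, every Bayes--Nash equilibrium is team-proof. With coauthors, some requirement of this kind is needed. A mechanism could otherwise disqualify a paper whenever its authors disagree. Honesty would then be an equilibrium, although the team would gain by agreeing to exaggerate.

\subsection{Preliminaries and Technical Background}

The first lemma is a standard consequence of monotone likelihood ratios \cite{karlin}. We allow the threshold $-\infty$, with $g_{-\infty}=1$.

\begin{lemma}\label{lem:mlr}
Under Assumption~\ref{as:mlr}:
\begin{enumerate}
\item[(a)] If $h>h'$, then $g_h(r)/g_{h'}(r)$ is strictly increasing in $r$.
\item[(b)] Let $\varphi:\mathbb R\to[0,1]$ be measurable and let $\lambda\ge1$. If $\E_{r'}\varphi\ge\lambda g_h(r')$, then $\E_r\varphi\ge\lambda g_h(r)$ for all $r\le r'$.
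\end{enumerate}
\end{lemma}

\begin{proof}
Conditioning on $y>h'$ preserves a strictly increasing likelihood ratio, which implies strict stochastic order. This gives (a).

For (b), choose $h'\le h$ with $g_{h'}(r')=\lambda g_h(r')$. We claim that $\E_r\varphi\ge g_{h'}(r)$. If $h'=-\infty$, then $\varphi=1$ almost everywhere and the claim holds. Otherwise let $k=f(h'\mid r)/f(h'\mid r')$. Both $\varphi(y)-\mathbf 1\{y>h'\}$ and $f(y\mid r)-kf(y\mid r')$ are nonnegative below $h'$ and nonpositive above it. Integrating their product gives
\[
\E_r\varphi-g_{h'}(r)\ge k\bigl(\E_{r'}\varphi-g_{h'}(r')\bigr)\ge0 .
\]
Finally, (a) gives $g_{h'}(r)/g_h(r)\ge g_{h'}(r')/g_h(r')=\lambda$.
\end{proof}

We next reduce a play to functions of a single paper. Fix $R_i=r$ and $y_i=y$, take expectations over everything else, and average over $i$. Let $x(r,y)$ be the resulting probability that $i$ wins, let $v(r,y)$ be the expectation of $V_i$, and let $z(r,y)$ be the part of $v(r,y)$ that comes from orals. Then $v\ge x$, $v\ge z$ and $0\le z\le\Delta\bar q$. Define
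\[
u(r)=\E_r\,x(r,\cdot),\qquad o(r)=\E_r\,z(r,\cdot),\qquad w(r)=\E_r\,v(r,\cdot),\qquad \nu=N\mu .
\]
The argument $r$ ranges over the support of $\mu$. Note that $\P(R_W\ge t)=\int_{r\ge t}u\,d\nu$.

\begin{lemma}\label{lem:reduce}
Under Assumption~\ref{as:iid}, every team-proof play with budget $K$ satisfies
\begin{gather}
w(r)\ge\max\{\E_r\,x(r',\cdot),\ \E_r\,z(r',\cdot)\}\quad\text{for all }r,r',\label{eq:ic}\\
\int(w-o)\,d\nu\le\Delta,\qquad \int w\,d\nu\le D.\label{eq:budget}
\end{gather}
\end{lemma}

\begin{proof}
Suppose that a team with quality $r$ acts as if the quality were $r'$. Its score still has density $f(\cdot\mid r)$, and the other papers are independent of $(R_i,y_i)$. Averaged over $i$, its objective is therefore $\E_r\,v(r',\cdot)$. This is at most $w(r)$, which proves \eqref{eq:ic}.

The award contributes at most $\mathbf 1\{W\in\mathcal N_i\}$ to $V_i$, and each oral in $\mathcal N_i$ contributes at most $\bar q$. Every paper lies in at most $\Delta$ of the sets $\mathcal N_i$. Summing over $i$ and taking expectations proves \eqref{eq:budget}.
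\end{proof}

\subsection{Main Theoretical Guarantees}

We begin with the properties of the Capped-Score Mechanism that need no prior.

\begin{theorem}[Truthfulness and rank]\label{thm:truth}
Under Assumption~\ref{as:mlr}, on every network and for every vector of qualities:
\begin{enumerate}
\item[(a)] It is a dominant strategy for each corresponding author $a$ to submit, for each of her papers $i$, the bid that solves $T_{R_i}(b_i)=q_a$.
\item[(b)] In the Common Case, under these bids, the winner's rank among the finalists exceeds $j$ with probability at most $(1-q)^j$. The expected number of forfeited orals is at most $(1-q)/q$.
\item[(c)] In the Common Case, under these bids, the winner is almost surely at least as good as the highest-scoring finalist. If $\Delta=1$, it is almost surely at least as good as $\Wraw$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix the other authors' bids and condition on the shortlist. This determines the finalists and the outcome of every other paper. Author $a$ has at most one finalist $i$, and only her bid on $i$, if she submits it, can affect her utility. If $i$ is the only finalist, it wins with any bid. Otherwise condition also on the other scores, and let $P\ge c$ be the highest adjusted score of a rival. The score $y_i$ is conditioned only on $y_i>c$. Thus challenging pays $T_{R_i}(P)$, and not challenging pays $q_a$. The function $T_{R_i}$ decreases continuously and strictly from $1$ to $0$. The stated bid challenges when $P<b_i$ and does not when $P>b_i$, and the two payoffs agree at $P=b_i$. It is therefore optimal for every $P$.

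(b) In the Common Case the bid is $b(R_i)$, where $T_r(b(r))=q$. By Lemma~\ref{lem:mlr}(a), $b$ is strictly increasing. Order the finalists by decreasing quality, breaking ties as the mechanism does. Given the shortlist, the events $\{y_i>b_i\}$ are independent with probability $q$. Let $J$ be the position of the first success, appending independent trials if there is none. Then $\P(J>j)=(1-q)^j$. A finalist in position $J$ has adjusted score equal to its bid, so no later finalist challenges or wins. Hence the winner's rank among the finalists is at most $J$, and at most $J-1$ orals are forfeited.

(c) A finalist of lower quality than the highest-scoring one has a lower bid and, almost surely, a lower score. Its adjusted score is therefore lower. If $\Delta=1$, then either $\Wraw$ is a finalist, or the shortlist is empty and $\Wraw$ wins.
\end{proof}

The proof of (a) uses neither convexity of the utility nor exchangeability of the noise. The resulting play is team-proof, with $V_i$ the corresponding author's utility, because misstating $R_i$ changes only $b_i$. We denote its winner by $\Wcap$.

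We turn to what any mechanism can do. For $0<d\le N$, define $h_d$ by $N\,\P(y_1>h_d)=d$. On average, $d$ papers score above $h_d$.

\begin{theorem}[Ceiling for all mechanisms]\label{thm:ceiling}
Under Assumptions~\ref{as:mlr} and~\ref{as:iid}, every team-proof play with budget $K$ and $D\le N$ satisfies, for all $t$,
\[
\P(R_W\ge t)\le N\,\P(R_1\ge t,\ y_1>h_D).
\]
In particular, if $K=0$, then $\P(R_W\ge t)\le e\Delta\,\P(R_{\Wraw}\ge t)$.
\end{theorem}

\begin{proof}
Let $g=g_{h_D}$, so that $\int g\,d\nu=D$. We must show that $\int_{r\ge t}u\,d\nu\le\int_{r\ge t}g\,d\nu$. This is clear if $u\le g$ on $[t,\infty)$. Otherwise $u(r')>g(r')$ for some $r'\ge t$. Lemma~\ref{lem:mlr}(b), applied to $x(r',\cdot)$, and \eqref{eq:ic} then give $w\ge g$ on $(-\infty,t)$. By \eqref{eq:budget},
\[
\int_{r\ge t}u\,d\nu\le\int_{r\ge t}w\,d\nu\le D-\int_{r<t}g\,d\nu=\int_{r\ge t}g\,d\nu .
\]
If $K=0$, the bound equals $\Delta\,\P(R_1\ge t\mid y_1>h_\Delta)$. By Lemma~\ref{lem:mlr}(a), this is at most $\Delta\,\P(R_1\ge t\mid y_1>h_1)$. With probability $(1-1/N)^{N-1}\ge1/e$, exactly one paper scores above $h_1$, and the Benchmark selects it. Hence $\P(R_{\Wraw}\ge t)\ge e^{-1}\P(R_1\ge t\mid y_1>h_1)$.
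\end{proof}

Whatever a mechanism offers to strong papers, weak papers can claim by imitation, so they must be given something for staying out. Orals provide that compensation. Our main theorem shows that the Capped-Score Mechanism uses them almost as well as possible.

\begin{theorem}[Near-optimality for every prior]\label{thm:opt}
Consider the Common Case under Assumptions~\ref{as:mlr} and~\ref{as:iid}. Let $1<K<N/\Delta$, and run the Capped-Score Mechanism with cutoff $c=h_K$, so that it has budget $K$. Then every team-proof play with budget $K$ satisfies
\[
\P(R_W\ge t)\le 4e^2\Delta\;\P(R_{\Wcap}\ge t)\qquad\text{for all }t\in\mathbb R .
\]
If $\Delta=1$, the factor can be taken to be $4e$.
\end{theorem}

\begin{proof}
We find a level $h$ that about one adjusted score reaches. We then show that a competitor which beats our mechanism at this level would owe weaker papers more utility than it has to give.

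Put $S_i=\min\{b(R_i),y_i\}$ for every paper. Since $b>c$, we have $\P(S_1>c)=K/N>1/N$. So there is $h>c$ with $\P(S_1>h)\le1/N\le\P(S_1\ge h)$. The law of $(R_1,y_1)$ has no atoms. We can therefore choose events $\Gamma_i$, each depending only on $(R_i,y_i)$, with
\[
\{S_i>h\}\subseteq\Gamma_i\subseteq\{S_i\ge h\},\qquad \P(\Gamma_i)=1/N .
\]
Let $E_i$ be the event that no paper in $\mathcal N_i\setminus\{i\}$ is shortlisted and that $\Gamma_j$ fails for all $j\notin\mathcal N_i$. It is independent of $(R_i,y_i)$, and
\[
\P(E_i)\ge(1-K/N)^{\Delta-1}(1-1/N)^{N-1}\ge p_0,
\]
where $p_0=e^{-2}$ in general and $p_0=e^{-1}$ if $\Delta=1$. On $E_i\cap\Gamma_i$, paper $i$ is a finalist and $\Gamma_j$ fails for every $j\ne i$. In particular, the events $E_i\cap\Gamma_i$ are disjoint.

\paragraph{Case 1: $b(t)\le h$.} On $E_i\cap\Gamma_i$ the winner's bid is at least $h\ge b(t)$, so its quality is at least $t$. Thus $\P(R_{\Wcap}\ge t)\ge p_0$, and the theorem holds.

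\paragraph{Case 2: $b(t)>h$.} Let $G=\int_{r\ge t}g_h\,d\nu$. If $E_i$ holds, $R_i\ge t$ and $y_i>h$, then $S_i>h\ge S_j$ for all $j\ne i$, so $i$ wins. Thus $\P(R_{\Wcap}\ge t)\ge p_0G$. It remains to show that the competitor satisfies
\[
\int_{r\ge t}u\,d\nu\le4\Delta G .
\]
Suppose not. The left side is at most $1$, so $G<1/4$. Also $u(r')>4\Delta g_h(r')$ for some $r'\ge t$. By Lemma~\ref{lem:mlr}(b) and \eqref{eq:ic},
\begin{equation}\label{eq:first}
w(r)\ge4\Delta\,g_h(r)\qquad(r<t).
\end{equation}
Consider the qualities below $t$ that bid at least $h$:
\[
I=\{r<t:b(r)\ge h\}=\{r<t:g_h(r)\ge q\,g_c(r)\}.
\]
We have $G':=\int_Ig_h\,d\nu=N\,\P(S_1\ge h)-G\ge1-G>3/4$. The award alone cannot supply the utility that \eqref{eq:first} promises to these papers. Indeed, \eqref{eq:budget} gives
\[
\int_Io\,d\nu\ge4\Delta G'-\Delta>\tfrac83\Delta G' .
\]
So some $r''\in I$ has $o(r'')>\frac83\Delta\,g_h(r'')\ge\frac83\Delta q\,g_c(r'')$.

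Still weaker papers can imitate $r''$ to obtain its orals. Apply Lemma~\ref{lem:mlr}(b) to $\varphi=z(r'',\cdot)/(\Delta q)$, with threshold $c$ and $\lambda=8/3$. Together with \eqref{eq:ic}, this gives
\begin{equation}\label{eq:second}
w(r)\ge\tfrac83\Delta q\,g_c(r)
\end{equation}
for $r\le r''$. Any $r\in(r'',t)$ lies in $I$, where \eqref{eq:second} follows from \eqref{eq:first}. Hence \eqref{eq:second} holds for all $r<t$.

Now $\int_{r<t}g_h\,d\nu\ge1-G$. Since $q\,g_c\le g_h$ on $[t,\infty)$ and $\int g_c\,d\nu=K$, we also have $\int_{r<t}q\,g_c\,d\nu\ge qK-G$. Integrating \eqref{eq:first} and \eqref{eq:second} and using $G<1/4$, we obtain
\[
\int w\,d\nu\ge\tfrac83\Delta\bigl(\max\{1,qK\}-G\bigr)>2\Delta\max\{1,qK\}\ge\Delta(1+qK)=D .
\]
This contradicts \eqref{eq:budget}.
\end{proof}

\section{Analysis of Large Conferences}\label{sec:gauss}

We now compute sharp rates, allowing authors to misjudge their papers and to value orals differently. In the \emph{Gaussian model},
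\[
y_i=R_i+\sigma\epsilon_i,\qquad \theta_i=R_i+\tau\xi_i,
\]
where all $R_i,\epsilon_i,\xi_i$ are independent standard normal variables, independent of the values $q_a$. The authors of paper $i$ observe the common self-assessment $\theta_i$ in place of $R_i$. The constants $\sigma>0$, $\tau\ge0$ and $q$ stay fixed as $N\to\infty$. Given $\theta_i$, the score is normal with mean $\theta_i/(1+\tau^2)$ and fixed variance. Section~\ref{sec:theory} therefore applies with $\theta_i$ in the role of $R_i$.

Put $L=\sqrt{2\log N}$ and
\[
\rho=(1+\sigma^2)^{-1/2},\qquad s=(1-\rho^2+\tau^2)^{1/2},\qquad \gamma=(1-\rho^2)/s .
\]
With $Y_i=\rho y_i$, Gaussian regression gives
\begin{equation}\label{eq:decomp}
\theta_i=\rho Y_i+sZ_i,\qquad R_i=\rho Y_i+\gamma Z_i+\zeta_i .
\end{equation}
Here $Y_i,Z_i,\zeta_i$ are independent centered normal variables, and $Y_i,Z_i$ have variance one. The variable $Z_i$ is what the authors know beyond the reviews. Nobody observes the $\zeta_i$, so $\zeta_W$ has the law of $\zeta_1$ in every play. We write $\phi$ and $\bar\Phi$ for the standard normal density and tail, and use the standard bound $\phi(a)/\bar\Phi(a)\le1+a$ for $a\ge0$.

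\subsection{The Value of Authors' Information}

\begin{proposition}\label{prop:shift}
In the Gaussian model, every team-proof play with budget $K$ satisfies $\E e^{\lambda Z_W}\le De^{\lambda^2/2}$ for all $\lambda>0$. Consequently,
\[
\E R_W\le\E R_{\Wraw}+\gamma\sqrt{2\log D}.
\]
\end{proposition}

\begin{proof}
Let the authors of $i$ act as if $\theta_i$ were $\theta_i+s\lambda$. This shifts $Z_i$ by $\lambda$ and leaves unchanged the scores, the values and the other $Z_j$, all of which are independent of $Z_i$. By a Gaussian change of measure, $i$ then wins with probability $\E[\mathbf 1\{W=i\}e^{\lambda Z_i-\lambda^2/2}]$, where the expectation refers to the original play. The team objective is at least this probability, so team-proofness bounds it by $\E V_i$. Summing over $i$ and using \eqref{eq:budget} proves the first claim. Jensen's inequality and optimization over $\lambda$ give $\E Z_W\le\sqrt{2\log D}$. The second claim follows from \eqref{eq:decomp}, since $\rho\,\E Y_W\le\rho\,\E\max_iY_i=\E R_{\Wraw}$.
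\end{proof}

With only the award at stake, authors add at most $\gamma\sqrt{2\log\Delta}$ to the winner's expected quality. The Benchmark falls short of the best paper by $(1-\rho+o(1))\sqrt{2\log N}$. If $\Delta=N^{o(1)}$, no such mechanism closes a nonvanishing fraction of this gap.

\subsection{The Mechanism under Private Values}

In the Private Case, a high bid may reflect either a strong paper or a low value for orals. We separate the two by making the challenge mainly a bet on the oral itself.

Fix $\eta\in(0,1/2)$. Define $H(\theta)$ and $m(\theta)$ by $T_\theta(H(\theta))=\eta$ and $T_\theta(m(\theta))=1/2$. Both are continuous increasing bijections from $\mathbb R$ to $(c,\infty)$, and $m<H$. Let $\ell=m\circ H^{-1}$, with $\ell(c)=c$. The \textbf{Hedged Mechanism} changes only the orals given to losing finalists. If $P$ is the winning adjusted score, a losing challenger keeps its oral when $y_i>\ell(P)$. A finalist that does not challenge keeps its oral with probability $1/2$. This variant uses $\sigma$ and $\tau$, but nothing about the authors' values.

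\begin{lemma}\label{lem:hedge}
The Hedged Mechanism has dominant bids, which form a team-proof play. If $6\eta\le q$, the dominant bid of a paper with self-assessment $\theta$ is at least $H(\theta)$. For every $p\in\mathbb R$, it is less than $H(p)$ whenever $\theta\le p-\delta(p)$, where
\[
\delta(p)=C\eta\Bigl[1+\Bigl(c-\frac{p}{1+\tau^2}\Bigr)_+\Bigr]
\]
and $C$ depends only on $q,\sigma,\tau$.
\end{lemma}

\begin{proof}
Condition as in the proof of Theorem~\ref{thm:truth}(a). Not challenging pays $q_a/2$, and challenging $P$ pays
\[
Q(P)=(1-q_a)T_\theta(P)+q_aT_\theta(\ell(P)).
\]
This decreases continuously and strictly from $1$ to $0$. So the bid solving $Q(b)=q_a/2$ is dominant, and the play is team-proof as before. Since $Q(H(\theta))=(1-q_a)\eta+q_a/2$, the bid is at least $H(\theta)$.

For the last claim, rescale $\theta$ and $y$ by positive constants so that $y\mid\theta\sim N(\theta,1)$. Let $X$ have the law $N(p,1)$ conditioned to exceed $c$. Its median is $m=m(p)$, and its density is at most $B=1+(c-p)_+$. Hence
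\[
\E(m-X)_+\ge\int_0^{1/(2B)}\bigl(\tfrac12-Ba\bigr)\,da=\frac1{8B}.
\]
Lowering the mean from $p$ to $p-\delta$ tilts this law by $e^{\delta(m-X)}$. Before normalization, the tilted mass above $m$ is at most $1/2$, and the mass below $m$ is at least $1/2+\delta/(8B)$. Take $\delta=24B\eta/q$. Since $6\eta/q\le1$,
\[
T_{p-\delta}(m)\le\frac1{2+\delta/(4B)}=\frac1{2+6\eta/q}\le\frac12-\frac\eta q .
\]
For $\theta\le p-\delta$, Lemma~\ref{lem:mlr}(a) and $q_a\ge q$ now give
\[
Q(H(p))\le(1-q_a)\eta+q_a/2-\eta<q_a/2 .
\]
So the bid is less than $H(p)$. Undoing the rescaling gives the stated $\delta(p)$.
\end{proof}

From now on, \emph{our mechanism} means the Capped-Score Mechanism in the Common Case and the Hedged Mechanism with $\eta=1/L$ in the Private Case. Both are played with their dominant bids, and $N$ is large enough that $6/L\le q$. In the Common Case we set $H=b$, $\eta=q$ and $\delta(p)=0$. In both cases, every bid is at least $H(\theta_i)$, and a bid of at least $H(p)$ implies $\theta_i\ge p-\delta(p)$.

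\begin{lemma}\label{lem:witness}
Run our mechanism with cutoff $c=h_K$. For $p\in\mathbb R$, let $n_p=\eta N\,\P(\theta_1\ge p,\ y_1>c)$. With probability at least $1-e^{-n_p}-\Delta K/N$, the winner satisfies $y_W>c$ and $\theta_W\ge p-\delta(p)$.
\end{lemma}

\begin{proof}
Call paper $i$ a \emph{witness} if $\theta_i\ge p$ and $y_i>H(\theta_i)$. Papers are witnesses independently, each with probability $n_p/N$. So one exists with probability at least $1-e^{-n_p}$. Condition on the index $i$ of the first witness. Later papers are unaffected. Earlier papers are conditioned not to be witnesses, which can only lower their chance of being shortlisted. Thus another paper in $\mathcal N_i$ is shortlisted with probability at most $\Delta K/N$. If none is, then $i$ is a finalist with adjusted score at least $H(p)$. The winner is then a finalist whose bid is at least $H(p)$.
\end{proof}

\subsection{Optimal Quality and Rank}

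Let $\kappa_*=\gamma^2/(\rho^2+\gamma^2)\in(0,1)$. For $\kappa\in[0,1]$, put $k=\min\{\kappa,\kappa_*\}$ and
\[
\psi(\kappa)=\rho\sqrt{1-k}+\gamma\sqrt k=\max\bigl\{\rho a_1+\gamma a_2:\ a_1^2+a_2^2\le1,\ a_2\le\sqrt\kappa\bigr\}.
\]
The Benchmark selects a paper of quality $(\rho+o_P(1))L$, and $\psi(0)=\rho$. A conference that observed every $\theta_i$ directly would reach $(\sqrt{\rho^2+\gamma^2}+o_P(1))L$, and $\psi(\kappa_*)=\sqrt{\rho^2+\gamma^2}$. The next theorem gives the whole curve between these two values.

\begin{theorem}[Optimal quality]\label{thm:law}
Consider the Gaussian model, in the Common or the Private Case, with $\Delta=N^{o(1)}$ and fixed $\kappa\in[0,1]$. Every sequence of team-proof plays with budget $N^\kappa$ satisfies
\[
R_W\le\bigl(\psi(\kappa)+o_P(1)\bigr)\sqrt{2\log N}.
\]
Equality is attained by the Benchmark if $\kappa=0$, and by our mechanism with cutoff $h_{N^k}$ if $\kappa>0$.
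\end{theorem}

\begin{proof}
Proposition~\ref{prop:shift} gives $\P(Z_W>a)\le De^{-a^2/2}$ for $a>0$, and $D=N^{\kappa+o(1)}$. Hence $Z_W\le(\sqrt\kappa+o_P(1))L$. A union bound gives $\max_i(Y_i^2+Z_i^2)\le L^2+O_P(1)$. The upper bound now follows from \eqref{eq:decomp} and the second expression for $\psi$.

For the lower bound, let $\kappa>0$ and $c=h_{N^k}$. On the scale of $Y$, the cutoff is $Y_c=\rho c=(\sqrt{1-k}+o(1))L$. Fix $k'\in(0,k)$ and take $p=\rho Y_c+s\sqrt{k'}L$. By the independence of $Y_1$ and $Z_1$,
\[
n_p\ge\eta N^k\,\bar\Phi(\sqrt{k'}L)=N^{k-k'+o(1)}\to\infty .
\]
Also $\Delta N^{k-1}\to0$, and $\delta(p)=O(1)$ because $c$ and $p$ are $O(L)$. By Lemma~\ref{lem:witness}, with probability tending to one, $Y_W>Y_c$ and $\theta_W\ge p-O(1)$. Since $0<\gamma/s\le1$, on this event
\[
\rho Y_W+\gamma Z_W=\Bigl(1-\frac\gamma s\Bigr)\rho Y_W+\frac\gamma s\,\theta_W\ge\rho Y_c+\gamma\sqrt{k'}L-O(1).
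\]
Letting $k'\uparrow k$ completes the proof.
\end{proof}

When authors know their papers' quality, we have $\tau=0$, $\gamma^2=\kappa_*=1-\rho^2$ and $\psi(\kappa_*)=1$. In this case we can describe the winner's rank among all $N$ papers.

\begin{theorem}[Optimal rank]\label{thm:rank}
Consider the Gaussian model with $\tau=0$ and $\Delta=N^{o(1)}$, and fix $\kappa$.
\begin{enumerate}
\item[(a)] If $0\le\kappa<1-\rho^2$, every sequence of team-proof plays with budget $N^\kappa$ has $\rank(W)\ge N^{1-\psi(\kappa)^2-o_P(1)}$, and this exponent is attained. With only the award at stake, the optimal exponent is $1-\rho^2$.
\item[(b)] If $1-\rho^2<\kappa<1$, then in the Common Case the Capped-Score Mechanism with cutoff $h_{N^\kappa}$ satisfies $\limsup_N\P(\rank(W)>j)\le(1-q)^j$ for every $j\ge1$. In particular, it selects the best paper with probability at least $q-o(1)$.
\item[(c)] If $1-\rho^2<\kappa<1$, then in the Private Case the Hedged Mechanism with cutoff $h_{N^\kappa}$ satisfies $\rank(W)=O_P(\sqrt{\log N})$.
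\item[(d)] Suppose that each paper has one author, each author has one paper, and the ratios $1/q_a$ are i.i.d.\ uniform on a fixed interval $[\beta_0,\beta_1]$ with $1<\beta_0<\beta_1$. Then every sequence of mechanisms and Bayes--Nash equilibria, with any number of orals, satisfies
\[
\lim_{\varepsilon\downarrow0}\ \limsup_{N\to\infty}\ \P\bigl(\rank(W)\le\varepsilon\sqrt{\log N}\bigr)=0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For fixed $a\in(0,1)$, the number of papers with quality above $aL$ is binomial with mean $N^{1-a^2+o(1)}$, and it concentrates around this mean. Since $0<\psi(\kappa)<1$, the claim follows from Theorem~\ref{thm:law}.

(b) Here $c=(\sqrt{1-\kappa}/\rho+o(1))L$, and $\sqrt{1-\kappa}/\rho<1$. The $j$ best papers have quality $(1+o_P(1))L$ and review noise $O_P(1)$. So they are all shortlisted with probability tending to one. They form a uniformly random set of size $j$, so two of them share an author with probability $O(\Delta/N)$. Given their identities and qualities, every other paper is conditioned to be worse. It is therefore shortlisted with probability at most $N^{\kappa-1}$. Since $\Delta N^{\kappa-1}\to0$, the $j$ best papers are all finalists with probability tending to one. Now apply Theorem~\ref{thm:truth}(b).

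(c) Fix $A>0$ and choose $p$ with $N\bar\Phi(p)=AL$, so that $p=(1+o(1))L$. As in (b), $p-c\to\infty$. Hence $n_p\to A$ and $\delta(p)=C/L$ for large $N$. By Lemma~\ref{lem:witness}, $R_W\ge p-C/L$ with probability at least $1-e^{-A}-o(1)$. By the bound on $\phi/\bar\Phi$, the expected number of papers above this level is at most
\[
N\bar\Phi(p)\,e^{(1+p)C/L}=(e^C+o(1))AL .
\]
Apply Markov's inequality and let $A\to\infty$.

(d) We first show that private values force the winning probability to vary slowly with quality. Fix an author and the others' equilibrium strategies. Let $x_\omega(y)$ and $z_\omega(y)$ be her probabilities of the award and of an oral when she sends message $\omega$ and receives score $y$. If her quality is $r$ and $1/q_a=\beta$, her equilibrium utility divided by $q_a$ is
\[
M(r,\beta)=\sup_\omega\ \E_r\bigl[\beta x_\omega+z_\omega\bigr].
\]
The integrand lies in $[0,\beta_1]$, and the total variation distance between $N(r,\sigma^2)$ and $N(r',\sigma^2)$ is at most $|r-r'|/\sigma$. So $M$ is $(\beta_1/\sigma)$-Lipschitz in $r$. It is also convex in $\beta$, and her equilibrium winning probability is a subgradient. Averaged over $\beta$, that probability therefore equals
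\[
\frac{M(r,\beta_1)-M(r,\beta_0)}{\beta_1-\beta_0}.
\]
Averaging over authors shows that $u$ is Lipschitz with constant $\Lambda=2\beta_1/(\sigma(\beta_1-\beta_0))$.

For $d>0$ we have $\phi(r)=\phi(r-d)e^{-dr+d^2/2}$. Since $N\int u\phi=1$,
\[
\P(R_W\ge t)\le N\int_t^\infty\bigl(\Lambda d+u(r-d)\bigr)\phi(r)\,dr\le\Lambda d\,N\bar\Phi(t)+e^{-dt+d^2/2}.
\]
Fix $a>0$. Choose $t$ with $N\bar\Phi(t)=a^2L$, and let $d=1/(aL)$. Then $t=(1+o(1))L$, and the bound tends to $\Lambda a+e^{-1/a}$. With probability tending to one, at least $a^2L/2$ papers have quality at least $t$. Hence
\[
\limsup_N\P\bigl(\rank(W)\le a^2L/2\bigr)\le\Lambda a+e^{-1/a},
\]
which tends to zero as $a\downarrow0$.
\end{proof}

\section{Conclusions}

In our model, the help that authors can give is governed by the total value of the honors at stake. With the award alone, any team-proof scheme stays within a factor $e\Delta$ of the raw scores. With enough orals at stake and a common value for them, one number per paper keeps the winner's rank bounded as a Gaussian conference grows. Schaeffer \cite{schaeffer} fits $\rho^2\approx0.5$ for NeurIPS and finds that the number of spotlights and higher honors grows like $N^{0.70}$. This exponent is above the threshold $1-\rho^2$, although an asymptotic comparison of this kind is only suggestive.

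\subsection{Contributions in Relation to Prior Work}

Work on the Isotonic Mechanism proves that rankings are reported truthfully and reduce estimation error \cite{su21,su26,yan,wu}. Sequential review \cite{zhang} elicits rankings without convex utility. For best papers, \cite{wen} proves truthfulness and evaluates the winner by simulation. Su \cite{su26} shows that projection mechanisms can truthfully elicit only pairwise comparisons when the convex utility is unknown. Our bounds concern the quality of the winner and cover all message spaces and decision rules. They are compatible with the simulated gains in \cite{wen}, since they leave room for a factor depending on $\Delta$, and since qualities in those simulations are correlated through authors.

The closest work in economics is that of Pereyra and Silva \cite{pereyra}. They characterize the optimal assignment of high- and low-quality objects when a planner sees noisy signals of private types. Agents in their mechanism choose among tracks with two signal thresholds. The idea that a lesser prize induces self-selection is due to this literature and goes back to plea bargaining \cite{grossman}. Comparing a mechanism with a threshold test is also standard there. Our contributions are a single dominant-strategy rule that is near-optimal for all priors at once, the treatment of shared ownership, and the sharp rates in $N$, including the $\sqrt{\log N}$ cost of private values.

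Several other ideas informed the design. A bid that only accepts or declines a price set by rivals is Vickrey's \cite{vickrey}. The minimum of an index and a realized value appears in the theory of search \cite{kww}. The use of a side bet to discipline an agent with little influence is familiar from \cite{mclean}. Mylovanov and Zapechelnyuk \cite{mylovanov} allocate one prize when the winner's claim is verified afterwards and penalties are limited. Ghosh and Kleinberg \cite{ghosh} give a prior-independent approximation among rank-order contests with entry costs.

\subsection{Limitations and Future Directions}

\paragraph{The cost of stakes.} Forfeited orals come from strong papers. In the Common Case there are at most $(1-q)/q$ of them in expectation, but both this cost and the rank bound $1/q$ are large when orals are worth little. The Hedged Mechanism also withholds the oral from half of the finalists that do not challenge, on average. We have optimized only the award, and a joint objective for awards and orals remains to be studied.

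\paragraph{Assumptions.} Authors must bid before seeing their scores, and the accuracy results require them to know the distribution of the score given their own information. The optimality results assume independent qualities, additive utility, team-proofness and a single award. We do not know whether a prior-independent mechanism can remove the factor $\Delta$ in Theorem~\ref{thm:opt}. Combining bids with rankings is a natural first attempt.

\paragraph{Validation.} We report no experiments. Overconfidence that varies across authors would distort the bids, so a pilot should first measure how well authors predict upper quantiles of their own scores.

\end{document}
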